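\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HC}{\mathsf{HC}}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}

\title{The Ambient-Dimension Threshold for Quantum PAC Learning\\ with Forward-Only Access to State-Preparation Unitaries}
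\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum PAC learner that can run the unitary preparing its examples, together with the inverse of that unitary, can need fewer queries than a classical learner needs samples. Isogai, Yoshida, and Murao proved that forward queries alone give no such advantage when the unitary acts on a space of sufficiently large dimension $N$. For VC dimension $d$ and constant confidence, their argument needs $N=\Omega(d^2/\eta^2)$, where $\eta=\sqrt\varepsilon$ in realizable learning and $\eta=\varepsilon$ in agnostic learning.

We determine the dimension at which the advantage disappears. For every concept class and every $N$, we prove that $\Omega(\min\{d/\eta^2,\ dN+d^{3/2}/\eta\})$ forward queries are necessary. For classes on $O(d)$ points, we give a learner using $O(d\sqrt N/\eta)$ queries. The threshold is therefore $N=\Theta(1/\eta^2)$, independently of $d$. When $N=O(d)$, we obtain the optimal complexity $\Theta((d+\log(1/\delta))\min\{1/\eta^2,\sqrt d/\eta\})$ for failure probability $\delta$. Our lower bounds extend to query counts at which simulation by a comparable number of state copies is impossible. We prove them by showing that the Haar-averaged outputs for nearby states are, apart from a part of small weight, dominated by a small exponential multiple of one fixed state.
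\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

How much data a quantum learner needs depends on how the data is supplied. Probably approximately correct (PAC) learning~\cite{Val84} makes this dependence measurable, since it fixes the success criterion while the access model varies. A learner may receive quantum examples, which are superpositions of labeled inputs~\cite{BJ99}. Copies of these states are no more useful than classical samples, up to constant factors~\cite{AdW18}. A learner that can apply a unitary $U$ preparing the example, and also $U^\dagger$, gains an almost quadratic improvement in the accuracy dependence of realizable learning~\cite{SSG24}.

Between these models lies forward-only access, in which $U$ is available and $U^\dagger$ is not. Isogai, Yoshida, and Murao~\cite{IYM26} showed that its query complexity equals the classical sample complexity in the worst case over the dimension $N$ on which $U$ acts. Some condition on $N$ is needed, because Chen's state-estimation algorithm~\cite{Che25} beats the classical rate when $N$ is small.

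A given preparation circuit acts on a fixed number of qubits. We therefore ask how small $N$ must be for forward queries to help, and how much they help when $N$ is as small as possible.

\subsection{Main Results}

\paragraph{Learning tasks.}
Let $\cC$ be a class of Boolean functions on a finite set $\cX$, with VC dimension $d$. The learner queries a unitary $U$ on $\C^N$ for which $U\ket0$ is the quantum example. It must reach error $\varepsilon$ (realizable case) or excess error $\varepsilon$ (agnostic case) with probability $1-\delta$, whatever the other columns of $U$ are. Let $q_N^*$ be the optimal number of forward queries in the \emph{fixed} ambient dimension $N$. Throughout, we write
\[
 L=\log(1/\delta),\qquad
 \eta=\begin{cases}\sqrt\varepsilon&\text{for realizable learning},\\ \varepsilon&\text{for agnostic learning},\end{cases}
\]
so that the classical sample complexity is $\Theta((d+L)/\eta^2)$ in both cases. We use the parameter ranges of~\cite{IYM26}, which are recalled in Section~\ref{sec:pac}.

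\paragraph{Main theorems.}
\begin{theorem}[Summary of Theorems~\ref{thm:real} and~\ref{thm:agn}]\label{thm:intro-lower}
For every concept class and every ambient dimension $N$,
\[
 q_N^*=\Omega\left(\min\left\{\frac{d}{\eta^2},\ dN+\frac{d^{3/2}}{\eta}\right\}
 +\min\left\{\frac{L}{\eta^2},\ N+\frac{\sqrt d\,L}{\eta}\right\}\right).
\]
\end{theorem}

\begin{theorem}[Special case of Theorem~\ref{thm:upper}]\label{thm:intro-upper}
If $|\cX|=O(d)$, as for the class of all functions on $d$ points, then
\[
 q_N^*=O\left(\min\left\{\frac{(d+L)\sqrt N}{\eta},\ N^2L+\frac{(d+L)\sqrt d}{\eta}\right\}\right).
\]
\end{theorem}

Comparing these bounds with each other and with the classical upper bound gives the following. Note that $d\le|\cX|\le N/2$ always holds.

\begin{corollary}\label{cor:main}
\begin{enumerate}[label=(\roman*)]
\item \emph{Threshold.} If $N=\Omega(1/\eta^2)$ and $L=O(d)$, or if $N=\Omega(L/\eta^2)$, then $q_N^*=\Theta((d+L)/\eta^2)$ for every class. If $N=o(1/\eta^2)$ and $|\cX|=O(d)$, then $q_N^*=o((d+L)/\eta^2)$.
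\item \emph{Smallest dimension.} If $N=O(d)$, then $q_N^*=\Theta\bigl((d+L)\min\{1/\eta^2,\sqrt d/\eta\}\bigr)$.
\item \emph{High accuracy.} If $|\cX|=O(d)$ and $\eta\le\sqrt d/N^2$, then $q_N^*=\Theta\bigl((d+L)\sqrt d/\eta\bigr)$.
\end{enumerate}
\end{corollary}

Letting $N\to\infty$ recovers the two learning theorems of~\cite{IYM26}. Table~\ref{tab} compares the bounds at finite $N$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Reference & Bound on $q_N^*$ & Consequence\\
\hline
Isogai, Yoshida, Murao~\cite{IYM26} & $\Omega(\min\{d/\eta^2,\ N/d\})$ & no advantage for $N\gtrsim d^2/\eta^2$\\
Goldin~\cite{Gol26} & $\Omega(\min\{d/\eta^2,\ \sqrt N\})$ & no advantage for $N\gtrsim d^2/\eta^4$\\
Theorem~\ref{thm:intro-lower} & $\Omega(\min\{d/\eta^2,\ dN+d^{3/2}/\eta\})$ & no advantage for $N\gtrsim1/\eta^2$\\
\hline
Chen~\cite{Che25} & $O(N^{3/2}/\eta)$ & advantage for $N\ll(d/\eta)^{2/3}$\\
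Theorem~\ref{thm:intro-upper} & $O(d\sqrt N/\eta)$ & advantage for $N\ll1/\eta^2$\\
\hline
\end{tabular}
\caption{Forward-only learning at constant $\delta$. The first row is what the proof in~\cite{IYM26} gives at fixed $N$. The last row assumes $|\cX|=O(d)$.}
\label{tab}
\end{table}

\subsection{Method}

\paragraph{The limit of copy simulation.}
Both earlier lower bounds simulate $q$ queries to a Haar-random completion of the example state by $q$ copies of it. This approach cannot pass $q=O(N)$. By Theorem~\ref{thm:estimate}, $q$ queries distinguish two known states at angle $O(\sqrt N/q)$, a task that needs $\Omega(q^2/N)$ copies. The threshold requires a lower bound up to $q=\Theta(dN)$. In that range we must show that the algorithm cannot identify one of exponentially many states, although it can tell any two of them apart.

\paragraph{Domination theorem.}
Let $\rho_\psi$ be the output of an algorithm, averaged over Haar-random completions of $\psi$.

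\begin{theorem}[Informal version of Theorem~\ref{thm:dom}]
Let $\psi$ range over a ball of radius $\theta$ among the states of a known $(k+1)$-dimensional subspace. If $q\ll\min\{k/\theta^2,\ kN+k^{3/2}/\theta\}$, there is a state $\sigma$ such that each $\rho_\psi$ is at most $e^{o(k)}\sigma$, apart from a part of trace $o(1)$.
\end{theorem}

Such an algorithm cannot recover $\Omega(k)$ bits about $\psi$, and this gives the $d$-dependent term of Theorem~\ref{thm:intro-lower}.

\paragraph{Proof overview.}
We split $\rho_\psi$ into sectors indexed by Young diagrams. A diagram records the query outputs that fall in the known subspace and are orthogonal to $\psi$. Within a sector, the final state is a polynomial in the entries of $U$. We multiply it by a polynomial concentrated near the center of the ball and apply a dimension count. This dominates the sector at a cost determined by its diagram, and already gives the term $k^{3/2}/\theta$.

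The term $kN$ requires showing that costly diagrams are unlikely. This is the main difficulty, since after more than $N$ queries an algorithm has learned enough about $U$ to aim its outputs at the known subspace. We control this adaptivity with a least-squares potential.

\subsection{Related Works}

\paragraph{Lower bounds without inverses.}
Goldin~\cite{Gol26} removed the known-subspace assumption from the simulation of~\cite{IYM26} and made it efficient, obtaining the learning bound $\Omega(\min\{(d+L)/\eta^2,\delta\sqrt N\})$. Tang and Wright~\cite{TW25} showed that amplitude amplification and estimation need inverses, and Wang, Carolan, and Childs~\cite{WCC26} did the same for distinguishing two known states. For amplitude estimation to error $\theta$, Escudero Guti\'errez, Lee, and Zur~\cite{ELZ26} proved the bound $\Omega(\min\{1/\theta^2,\sqrt N/\theta\})$; they also credit concurrent work of Allen, Caro, Chen, Gur, and Lowe. That bound changes form at the same dimension as ours, but it concerns a single parameter and yields no factor $d$. Chen~\cite{Che25} conjectured that his estimation algorithm is optimal. Since estimation implies agnostic learning, this follows from Corollary~\ref{cor:main}(ii).

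\paragraph{Origins of the techniques.}
The Haar-random completion and the focus on outputs in the known subspace come from~\cite{IYM26}. The hard learning instances are variants of the standard ones in~\cite{AdW18}. Domination by a Haar average underlies the postselection technique~\cite{CKR09} and the channel-tomography lower bounds of~\cite{CGOYZ26}. Tracking a Young diagram through the queries is the viewpoint of tableau recording~\cite{FLMNW26}. Our concentrated polynomial obtains $\bar\psi$ from cofactors, as in~\cite{MSM19,Che25}, and our potential is an operator form of the least-squares recursion of online regression~\cite{AW01}. The small-error argument is in the spirit of~\cite{BCWZ99}. Our learner combines twin-Fock probes~\cite{HB93} with stagewise refinement as in~\cite{HKOT23}.

\subsection{Conclusion}

For $\delta\ge2^{-O(d)}$, the classical sample complexity is optimal for all concept classes exactly when $N=\Omega(1/\varepsilon)$ in the realizable case and $N=\Omega(1/\varepsilon^2)$ in the agnostic case. The inverse also matters below this threshold. With it, realizable learning takes $O((d+L)\varepsilon^{-1/2}\log^9(1/\varepsilon))$ queries~\cite{SSG24}. Removing it thus costs a factor of at least $\min\{\sqrt d,\varepsilon^{-1/2}\}$, up to logarithms, in every ambient dimension.

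We do not determine $q_N^*$ for all parameters. At constant $\delta$ and $|\cX|=O(d)$, a gap remains when $d^{3/4}\eta^{-1/2}\ll N\ll\eta^{-2}$. We also do not locate the threshold when $L\gg d$, and our upper bounds grow with $|\cX|$.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:dom} proves the domination theorem and a companion bound for small error probabilities. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and upper bounds for learning. Two lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}
Logarithms are natural, and implicit constants are absolute. The projector onto a subspace $\cS$ is $P_\cS$. For unit vectors, $\angle(\psi,\phi)=\arccos|\braket{\psi|\phi}|$. Integrals over compact groups and spheres use the invariant probability measure.

\subsection{PAC learning with forward queries}\label{sec:pac}
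Let $\cH=\C^N$ contain a known unit vector $\ket0$ and known orthonormal vectors $\ket{x,y}$ for $x\in\cX$ and $y\in\{0,1\}$. A distribution $\cD$ on $\cX\times\{0,1\}$ has the quantum example $\psi_\cD=\sum_{x,y}\sqrt{\cD(x,y)}\ket{x,y}$. The error of $h:\cX\to\{0,1\}$ is $\operatorname{err}_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$. A set is shattered by $\cC$ if $\cC$ induces all of its labelings, and $d$ is the largest size of such a set.

A forward-only algorithm applies an unknown unitary $U$ on $\cH$ unconditionally, with arbitrary known operations between queries. As in~\cite{IYM26}, inverse, transposed, conjugate, and controlled queries are not provided.

\begin{definition}
An agnostic $(\varepsilon,\delta)$-learner in dimension $N$ is a forward-only algorithm that, for every $\cD$ and every $U$ with $U\ket0=\psi_\cD$, outputs with probability at least $1-\delta$ a function $h$ with $\operatorname{err}_\cD(h)\le\min_{c\in\cC}\operatorname{err}_\cD(c)+\varepsilon$. A realizable learner must do so whenever this minimum is zero. In either case, $q_N^*$ is the least worst-case number of queries of a learner.
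\end{definition}

We assume $0<\delta\le1/4$. In the realizable case we take $d\ge2$ and $0<\varepsilon\le1/32$, and in the agnostic case $d\ge1$ and $0<\varepsilon\le1/16$. Measuring $U\ket0$ and running a classical learner gives $q_N^*=O((d+L)/\eta^2)$~\cite{Han16,Tal94}.

\subsection{Representations of the unitary group}
We use the following standard facts~\cite{GW09}. The irreducible representations $Q^m_\kappa$ of $\U(m)$ are indexed by nonincreasing $\kappa\in\mathbb Z^m$, called types. If $\kappa_m\ge0$, we view $\kappa$ as a Young diagram with $|\kappa|$ boxes. Let $\mathbf e_i$ be the $i$th standard vector of $\mathbb Z^m$.

\begin{enumerate}[label=(R\arabic*)]
\item\label{R:weights} In every weight of $Q^m_\kappa$, the first $j$ entries sum to at most $\kappa_1+\dots+\kappa_j$. The representation $Q^m_{\kappa+\kappa'}$ occurs in $Q^m_\kappa\otimes Q^m_{\kappa'}$.
\item\label{R:cauchy} The polynomials on $(k+1)\times k$ matrices decompose as $\bigoplus_\kappa Q^{k+1}_\kappa\otimes Q^k_\kappa$, over diagrams with at most $k$ rows. Moreover, $\dim Q_\kappa^{k+1}/\dim Q^k_\kappa=\prod_{i=1}^k\bigl(1+\frac{\kappa_i}{k+1-i}\bigr)$.
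\item\label{R:pieri} We have $Q^m_\kappa\otimes\overline{\C^m}=\bigoplus_iQ^m_{\kappa-\mathbf e_i}$ and $Q^m_\kappa\otimes\C^m=\bigoplus_iQ^m_{\kappa+\mathbf e_i}$, where only nonincreasing sequences are kept. If $E_{ab}$ represents the matrix unit $\ketbra ab$ on $Q^m_\kappa$, then
\[
 \sum_{a,b}E_{ab}\otimes\ketbra ab=m+\kappa_i-i\ \text{ on }Q^m_{\kappa-\mathbf e_i},\qquad
 \sum_{a,b}E_{ab}\otimes\ketbra ba=\kappa_i+1-i\ \text{ on }Q^m_{\kappa+\mathbf e_i}.
\]
\end{enumerate}
The two eigenvalues come from the Casimir operator $\sum_{a,b}E_{ab}E_{ba}=\sum_i\kappa_i(\kappa_i+m+1-2i)$, expanded for the generators $E_{ab}-\ketbra ba$ and $E_{ab}+\ketbra ab$ of the two tensor products. For a Young diagram, the first operator is positive semidefinite.

\section{Domination of the Haar-averaged output}\label{sec:dom}

Section~\ref{sec:setting} states the domination theorem, Section~\ref{sec:sectors} decomposes the output, and Section~\ref{sec:weight} completes the proof. Section~\ref{sec:small} applies the same decomposition to small error probabilities.

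\subsection{The setting and the domination theorem}\label{sec:setting}
After purification and padding, a $q$-query algorithm with workspace $\cM$ has the final state
\[
 f(U)=V_q(U\otimes I)V_{q-1}\cdots V_1(U\otimes I)V_0\ket{\mathrm{init}}\in\cH\otimes\cM,
\]
where the $V_t$ are known unitaries. This formula defines $f$ on all matrices. It is a homogeneous polynomial of degree $q$, and $\|f(X)\|\le1$ whenever $\|X\|\le1$. Let $\HC(\psi)$ be the Haar distribution on unitaries with $U\ket0=\psi$, and put
\[
 \rho_\psi=\E_{U\sim\HC(\psi)}\bigl[f(U)f(U)^\dagger\bigr].
\]

\begin{theorem}[Local domination]\label{thm:dom}
For every $\gamma\in(0,1)$ there is $c>0$ with the following property. Let $\cS\subseteq\cH$ have dimension $k+1\ge2$, let $\psi_*\in\cS$ be a unit vector, let $\theta>0$, and suppose that
\begin{equation}\label{eq:budget}
 q\le c\min\left\{\frac{k}{\theta^2},\ kN+\frac{k^{3/2}}{\theta}\right\}.
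\end{equation}
Then every $q$-query algorithm admits a state $\sigma$ such that
\[
 \Tr(\Pi\rho_\psi)\le e^{\gamma k}\Tr(\Pi\sigma)+\gamma
\]
for all unit vectors $\psi\in\cS$ with $\angle(\psi,\psi_*)\le\theta$ and all $0\preceq\Pi\preceq I$.
\end{theorem}

\subsection{Decomposition of the output and domination of each sector}\label{sec:sectors}
Write operators on $\cS$ in an orthonormal basis beginning with $\psi_*$, and extend them by the identity on $\cS^\perp$. Let $K=\U(1)\times\U(k)\subseteq\U(\cS)$ be the block-diagonal subgroup. Its irreducible representations are labeled by pairs $\pi=(a,\kappa)$, with characters $\chi_\pi$. For an operator $g$ on $\cS$, define
\[
 F_\pi(g,U)=\dim\pi\int_K\overline{\chi_\pi(\tau)}\,f(g\tau U)\,d\tau .
\]
This is the part of the polynomial $g\mapsto f(gU)$ that has degree $a$ in the first column of $g$ and type $\kappa$ in the other $k$ columns. It vanishes unless $a\ge0$, $\kappa$ is a diagram, and $a+|\kappa|\le q$. Since $\chi_\pi$ is a class function, $F_\pi(g\tau,U)=F_\pi(g,\tau U)$ for $\tau\in K$.

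For $g\in\U(\cS)$ and $\psi=g\psi_*$, define the \emph{sector}
\[
 \rho^\pi_\psi=\E_{U\sim\HC(\psi_*)}\bigl[F_\pi(g,U)F_\pi(g,U)^\dagger\bigr].
\]
It is unchanged when $g$ is replaced by $g\tau$, because $\U(k)$ preserves $\HC(\psi_*)$ and $\U(1)$ multiplies $F_\pi$ by a phase. For each $\tau\in K$, the unitary $g\tau U$ has distribution $\HC(\psi)$ up to a global phase, which does not affect $ff^\dagger$. Averaging over $\tau$ and using Schur orthogonality therefore gives
\begin{equation}\label{eq:sectors}
 \rho_\psi=\sum_\pi\rho^\pi_\psi .
\end{equation}

For the box in row $i\le k$ and column $j$, let $\omega(\square)=k+j-i\ge1$. We measure the cost of a diagram by
\[
 \Phi_\ell(\kappa)=\sum_{\square\in\kappa}\frac1{\omega(\square)+\ell}.
\]

\begin{lemma}[Domination of a sector]\label{lem:sector}
\begin{enumerate}[label=(\roman*)]
\item For all $\psi$ and $\pi$, we have $\rho_\psi^\pi\preceq\binom{q+k}{k}^2\int\rho_\phi^\pi\,d\phi$, where $\phi$ is a uniform unit vector of $\cS$.
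\item Let $k+2\le\ell\le M$ be integers with $64\ell M\theta^2\le k^2$. There is a probability measure $\nu$ on the unit vectors of $\cS$ such that, whenever $\angle(\psi,\psi_*)\le\theta$ and $\pi=(a,\kappa)$,
\[
 \rho^\pi_\psi\preceq\exp\left(\Phi_\ell(\kappa)+\frac{kq}{M}+\frac{18\ell M\theta^2}{k}\right)\int\rho^\pi_\phi\,d\nu(\phi).
\]
\end{enumerate}
\end{lemma}
We prove this lemma in Appendix~\ref{app:sector}.

\subsection{Bounding the weight of the costly sectors}\label{sec:weight}
By Eq.~\eqref{eq:sectors}, the traces $\Tr\rho_\psi^\pi$ form a probability distribution on pairs $(a,\kappa)$. We write $\E_\psi$ for its expectation.

\begin{lemma}[Growth of the diagram]\label{lem:weight}
For every $q$-query algorithm and every unit vector $\psi\in\cS$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\xi_t$ is the state just after query $t$, then $\E_\psi|\kappa|=\sum_{t=1}^q\E_{U\sim\HC(\psi)}\|(P_{\cS\cap\psi^\perp}\otimes I)\xi_t\|^2$.
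\item If $q\le k(N-1)/2$ and $\ell\ge k$, then
\[
 \E_\psi\Phi_\ell(\kappa)\le\frac{64q}{N-1}+6k\left(\frac k\ell\right)^{2/3}.
\]
\end{enumerate}
\end{lemma}
We prove this lemma in Appendix~\ref{app:weight}. The two lemmas imply the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
Choose $c_1=c_1(\gamma)>0$ such that $\binom{q+k}{k}^2\le e^{\gamma k}$ whenever $q\le c_1k$. For these $q$, Lemma~\ref{lem:sector}(i) proves the claim with $\sigma=\int\rho_\phi\,d\phi$. Assume from now on that $q>c_1k$.

Let $C\ge3$ be an integer, let $c\le1/8$, and put $M=C(k+q)\le C(1+1/c_1)q$. By Eq.~\eqref{eq:budget}, one of two cases holds.
\begin{itemize}
\item If $q\le2ckN$, set $\ell=Ck$. Lemma~\ref{lem:weight}(ii) gives $\E_\psi\Phi_\ell\le(256c+6C^{-2/3})k$.
\item If $q\le2ck^{3/2}/\theta$, set $\ell=C(k+\lceil q/k\rceil)$. Then $\Phi_\ell\le q/\ell\le k/C$ in every nonzero sector.
\end{itemize}
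In both cases $k+2\le\ell\le M$ and $kq/M\le k/C$. Using $q\theta^2\le ck$, and $q^2\theta^2\le4c^2k^3$ in the second case, we also have
\[
 \ell M\theta^2\le C^2(1+1/c_1)(2c+4c^2)k^2 .
\]
Choose first $C$ and then $c$, depending only on $\gamma$, so that
\[
 \E_\psi\Phi_\ell\le\gamma^2k/3,\qquad kq/M\le\gamma k/3,\qquad 64\ell M\theta^2\le\gamma k^2 .
\]
By Markov's inequality, the sectors with $\Phi_\ell>\gamma k/3$ have total trace at most $\gamma$. By Lemma~\ref{lem:sector}(ii), the sum of the other sectors is at most $e^{\gamma k}\sigma$, where $\sigma=\int\rho_\phi\,d\nu(\phi)$.
\end{proof}

\subsection{A bound for small error probabilities}\label{sec:small}
For a unit vector $e\perp\psi_*$, let $H(e)=\sum_t\E_{U\sim\HC(\psi_*)}\|(\bra e\otimes I)\xi_t\|^2$. The sum of $H(e)$ over an orthonormal family is at most $q$.

\begin{theorem}\label{thm:small}
Let $\psi_\alpha=\cos\alpha\,\psi_*+\sin\alpha\,e$, and let $\Pi$ be a projector with $\Tr(\Pi\rho_{\psi_*})\ge1/2$. There is an absolute constant $C_0$ such that, for every $\theta>0$,
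\[
 \max_{\theta\le\alpha\le2\theta}\Tr(\Pi\rho_{\psi_\alpha})\ge\exp\Bigl(-C_0\bigl(1+q\theta^2+\theta\sqrt{qH(e)}\bigr)\Bigr).
\]
If $q\le(N-1)/2$, the term containing $H(e)$ can be omitted.
\end{theorem}

\begin{proof}
Take $\cS=\operatorname{span}\{\psi_*,e\}$, so that $k=1$ and $\kappa$ is an integer. Choose $\kappa_0$ such that $\kappa>\kappa_0$ has probability at most $1/4$ under $\psi_*$. Lemma~\ref{lem:weight}(i) allows $\kappa_0=4H(e)$. If $q\le(N-1)/2$, Lemma~\ref{lem:weight}(ii) gives $\E_{\psi_*}\sum_{j=1}^\kappa\frac1{j+1}\le38$, so $\kappa_0$ can be an absolute constant.

For $\alpha\in\C$, let $g_\alpha=\exp(\alpha(\ketbra e{\psi_*}-\ketbra{\psi_*}e))$, and let
\[
 G(\alpha)=\bigl(\Pi F_{a,\kappa}(g_\alpha,\cdot)\bigr)_{a\ge0,\ \kappa\le\kappa_0},
\]
with the $L^2$ norm over $U\sim\HC(\psi_*)$ in each component. This is an entire vector-valued function. It satisfies $\|G(0)\|^2\ge1/4$, and $\|G(\alpha)\|^2\le\Tr(\Pi\rho_{\psi_\alpha})$ for real $\alpha$.

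We next bound its growth. Let $y=|\operatorname{Im}\alpha|$ and $\lambda>0$. The matrix $g_\alpha^\dagger g_\alpha$ has diagonal entries $\cosh2y$ and off-diagonal entries of modulus $\sinh2y\le2y\cosh2y$. Hence
\[
 g_\alpha^\dagger g_\alpha\preceq\cosh(2y)\operatorname{diag}(1+2\lambda y,\ 1+2y/\lambda)\preceq\Delta^{-2},
 \qquad \Delta=\operatorname{diag}(e^{-y^2-\lambda y},\ e^{-y^2-y/\lambda}).
\]
Thus $g_\alpha\Delta$ is a contraction, and Parseval's identity on the torus $K$ gives $\sum_\pi\|F_\pi(g_\alpha\Delta,U)\|^2\le1$. Since $F_{a,\kappa}$ has degrees $a$ and $\kappa$ in the two columns, $\log\|G(\alpha)\|\le qy^2+y(q\lambda+\kappa_0/\lambda)$. The infimum over $\lambda$ is $qy^2+2y\sqrt{q\kappa_0}$.

The function $\log\|G\|$ is subharmonic. Its value at $0$ is therefore at most its average, under harmonic measure, over the boundary of the slit disc $\{|\alpha|<3\theta\}\setminus[\theta,2\theta]$ (the two-constant theorem~\cite{Ran95}). By scale invariance, the harmonic measure of the slit is an absolute constant $\beta>0$. If $p$ denotes the maximum in the statement, we obtain
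\[
 -\log2\le\tfrac\beta2\log p+9q\theta^2+6\theta\sqrt{q\kappa_0}.
\]
Both claims follow, the second by using $\theta\sqrt{q\kappa_0}\le q\theta^2+\kappa_0$.
\end{proof}

\section{Lower bounds for quantum PAC learning in a fixed dimension}\label{sec:lower}

Both learning settings reduce to two lemmas. In each of them, the algorithm makes $q$ queries and must succeed for every unitary preparing the given state. Its guarantee therefore also holds after Haar averaging.

\begin{lemma}\label{lem:decode}
Let $\psi_*$ and $\psi_w$, for $w\in\{0,1\}^m$, be unit vectors in a subspace of dimension $k+1$, where $m\le k\le2m$ and $\angle(\psi_w,\psi_*)\le\theta$. Suppose that on each $\psi_w$ an algorithm outputs a string within Hamming distance $m/8$ of $w$ with probability at least $3/4$. Then $q=\Omega(\min\{m/\theta^2,\ mN+m^{3/2}/\theta\})$.
\end{lemma}

\begin{proof}
Let $\Pi_w$ be the success projector for $w$. By the entropy bound on binomial sums, a Hamming ball of radius $m/8$ contains at most a $0.73^m$ fraction of all strings. Hence $\E_w\Pi_w\preceq0.73^mI$ for uniform $w$. If Eq.~\eqref{eq:budget} held for $\gamma=1/200$, the average success probability would be at most $(0.73e^{0.01})^m+0.005<3/4$.
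\end{proof}

\begin{lemma}\label{lem:test}
For each $y\in\{0,1\}$, let $e_{1,y},\dots,e_{m,y}$ be orthonormal vectors orthogonal to $\psi_*$. Suppose that an algorithm outputs bits $z_1,\dots,z_m$, and that $\Pr[z_i\ne y]\le\delta\le1/4$ on the state $\cos\alpha\,\psi_*+\sin\alpha\,e_{i,y}$, for all $i$, $y$, and $\alpha\in[\theta,2\theta]$. Then $q=\Omega(\min\{L/\theta^2,\ N+\sqrt m\,L/\theta\})$.
\end{lemma}

\begin{proof}
Fix an odd constant $R\ge20C_0$. Repeat the algorithm $R$ times and take bitwise majorities. The new algorithm has error probability at most $(4\delta(1-\delta))^{R/2}\le\delta^{R/10}$. For it, choose $i$ with $H(e_{i,0})+H(e_{i,1})\le2Rq/m$. Then choose $y$ such that $z_i\ne y$ has probability at least $1/2$ under $\rho_{\psi_*}$. Applying Theorem~\ref{thm:small} to this event gives
\[
 RL/10\le C_0\bigl(1+Rq\theta^2+Rq\theta\sqrt{2/m}\bigr).
\]
Since $L\ge1$, we get $q=\Omega(\min\{L/\theta^2,\sqrt m\,L/\theta\})$. The last term can be omitted unless $Rq>(N-1)/2$, so also $q=\Omega(\min\{L/\theta^2,N\})$. The larger of the two bounds gives the claim.
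\end{proof}

\subsection{Realizable learning}

\begin{theorem}\label{thm:real}
Let $d\ge2$, $0<\varepsilon\le1/32$, and $0<\delta\le1/4$. In every ambient dimension $N$, realizable learning of any class of VC dimension $d$ satisfies
\[
 q_N^*=\Omega\left(\min\left\{\frac d\varepsilon,\ dN+\frac{d^{3/2}}{\sqrt\varepsilon}\right\}+\min\left\{\frac L\varepsilon,\ N+\frac{\sqrt d\,L}{\sqrt\varepsilon}\right\}\right).
\]
\end{theorem}

\begin{proof}
Let $m=d-1$, let $\{x_0,\dots,x_m\}$ be shattered, and put $\psi_*=\ket{x_0,0}$. With $\theta=\arcsin\sqrt{8\varepsilon}$, the states
\[
 \psi_w=\cos\theta\,\psi_*+\frac{\sin\theta}{\sqrt m}\sum_{i=1}^m\ket{x_i,w_i}
\]
are realizable examples in a subspace of dimension $2m+1$. A hypothesis with error at most $\varepsilon$ disagrees with $w$ on at most $m/8$ of the points $x_1,\dots,x_m$. Lemma~\ref{lem:decode} gives the first term.

For the second term, take $\theta=2\sqrt\varepsilon$, $e_{i,y}=\ket{x_i,y}$, and $z_i=h(x_i)$. For $\alpha\in[\theta,2\theta]$, the state $\cos\alpha\,\psi_*+\sin\alpha\,e_{i,y}$ is a realizable example in which $(x_i,y)$ has probability $\sin^2\alpha>\varepsilon$. Success therefore forces $z_i=y$, and Lemma~\ref{lem:test} applies.
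\end{proof}

\subsection{Agnostic learning}

\begin{theorem}\label{thm:agn}
Let $d\ge1$, $0<\varepsilon\le1/16$, and $0<\delta\le1/4$. In every ambient dimension $N$, agnostic learning of any class of VC dimension $d$ satisfies
\[
 q_N^*=\Omega\left(\min\left\{\frac d{\varepsilon^2},\ dN+\frac{d^{3/2}}{\varepsilon}\right\}+\min\left\{\frac L{\varepsilon^2},\ N+\frac{\sqrt d\,L}{\varepsilon}\right\}\right).
\]
\end{theorem}

\begin{proof}
Let $m$ be the largest power of two not exceeding $d$, and let $\{x_1,\dots,x_m\}$ be shattered. In the $2m$-dimensional span of the vectors $\ket{x_j,y}$, put
\[
 \psi_*=\frac1{\sqrt{2m}}\sum_{j,y}\ket{x_j,y},\qquad e_w=\frac1{\sqrt{2m}}\sum_{j,y}(-1)^{w_j+y}\ket{x_j,y}.
\]
For $0\le\alpha\le\pi/4$, the state $\cos\alpha\,\psi_*+\sin\alpha\,e_w$ is the example for $\cD(x_j,y)=(1+(-1)^{w_j+y}\sin2\alpha)/(2m)$. A hypothesis that disagrees with $w$ on a fraction $p$ of the points has excess error $p\sin2\alpha$. Taking $\sin2\alpha=8\varepsilon$ and applying Lemma~\ref{lem:decode} gives the first term.

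For the second term, let $w^{(1)},\dots,w^{(m)}$ be the rows of a Hadamard matrix, written as bits. Take $e_{i,y}=(-1)^ye_{w^{(i)}}$ and $\theta=2\varepsilon$. Note that $-e_w$ is the vector associated with the complement of $w$. Let $z_i=0$ if $h$ agrees with $w^{(i)}$ on more than half of the points, and $z_i=1$ otherwise. Since $\sin2\alpha>2\varepsilon$ on $[\theta,2\theta]$, success forces $z_i=y$, and Lemma~\ref{lem:test} applies.
\end{proof}

\section{Upper bounds below the threshold}\label{sec:upper}

The learner estimates the example state. Its saving over~\cite{Che25} comes from using the known subspace.

\begin{theorem}\label{thm:estimate}
Suppose that $\psi=U\ket0$ lies in a known subspace $\cS$ of dimension $r\ge2$, and let $0<\theta\le1$. A unit vector $\hat\psi\in\cS$ with $\angle(\hat\psi,\psi)\le\theta$ can be found with probability at least $1-\delta$ using
\[
 O\left(\min\left\{\frac{(r+L)\sqrt N}\theta,\ N^2L+\frac{(r+L)\sqrt r}\theta\right\}\right)
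\]
forward queries.
\end{theorem}

We use three known results, each with failure probability $\delta$.
\begin{enumerate}[label=(E\arabic*)]
\item\label{E:copy} A pure state in $\C^r$ can be estimated to angle $R$ from $O((r+L)/R^2)$ copies. Indeed, the covariant measurement on $n$ copies has infidelity distributed as $\mathrm{Beta}(r-1,n+1)$~\cite{Hay98}.
\item\label{E:unitary} With $O(N^2L)$ forward queries, one can find a unitary $\hat U$ within operator norm $1/10$ of $U$, up to a global phase~\cite{HKOT23}.
\item\label{E:mean} The mean of a random vector in $\mathbb R^{2r}$ with covariance at most $v^2I$ can be estimated to Euclidean error $\lambda v$, for $0<\lambda\le1$, from $O((r+L)/\lambda^2)$ independent samples~\cite{LM19}.
\end{enumerate}

Call a subspace $\cV\subseteq\ket0^\perp$ \emph{aligned} if every unit vector of $\cS\cap\psi^\perp$ is within distance $1/10$ of $U\cV$.

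\begin{lemma}\label{lem:probe}
Suppose that an aligned subspace $\cV$ of dimension $D$ and a unit vector $\phi\in\cS$ are known. Write $\psi=\cos\alpha\,\phi+\sin\alpha\,e$ up to a phase, where $\alpha=\angle(\psi,\phi)$ and $e\in\cS\cap\phi^\perp$ is a unit vector. Let $m\ge D$ be an integer, put $s=m/\sqrt D$, and assume $s\alpha\le1$. Then $2m$ queries produce a random vector $Y\in\cS\cap\phi^\perp$ with
\[
 \|\E Y-\alpha e\|\le\alpha/10+O(s\alpha^2),\qquad \E|\braket{e'|Y}|^2=O(1/s^2)
\]
for every unit vector $e'\in\cS\cap\phi^\perp$.
\end{lemma}

\begin{proof}
Draw a uniform unit vector $v\in\cV$, and apply $U^{\otimes2m}$ to the normalized symmetrization of $\ket0^{\otimes m}\otimes v^{\otimes m}$. The resulting state $\Psi$ has $m$ bosons in mode $\psi$ and $m$ in mode $Uv$. Since the total particle number is fixed, deleting mode $\phi$ embeds the symmetric subspace isometrically in the Fock space of $\phi^\perp$. On that space, let $\Lambda_j$ project onto $j$ particles, and let $b_{e'}$ annihilate a particle in mode $e'$.

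Measure the projector $\Lambda_{m-1}+\Lambda_m$. If it fails, set $Z=0$. Otherwise, let $Z$ be the outcome of heterodyne detection on the modes of $\cS\cap\phi^\perp$. Output $Y=-DZ/(m\sqrt{m+1})$.

In the rest of the proof, inner products of Fock vectors include the average over $v$. The heterodyne moments are
\begin{equation}\label{eq:het}
 \E\braket{e'|Z}=\langle\Lambda_{m-1}\Psi,\ b_{e'}\Lambda_m\Psi\rangle,\qquad
 \E|\braket{e'|Z}|^2\le1+\|b_{e'}\Psi\|^2 .
\end{equation}
Since $\alpha^2\le1/s^2\le1/D$, we have $\|b_{e'}\Psi\|^2\le m\alpha^2+m/D\le2m/D$. This proves the second-moment bound.

For the mean, let $g$ be the rotation in the plane of $\phi$ and $e$ that takes $\phi$ to $\psi$. Then $\Psi=\exp(\alpha J)\Psi_0$, where $J$ is the sum of $\ketbra e\phi-\ketbra\phi e$ over the $2m$ registers. The state $\Psi_0$ has $m$ bosons in mode $\phi$ and $m$ in mode $u=g^{-1}Uv$, and $u$ is uniform in $\cV'=g^{-1}U\cV\subseteq\phi^\perp$. For every unit vector $e'$, we have $\E|\braket{e'|u}|^2\le1/D$ and $\E|\braket{e'|u}|^4\le2/D^2$.

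Given $u$, the occupation $j$ of mode $e$ in $\Psi_0$ is binomial with parameters $m$ and $|\braket{e|u}|^2$, so $\E(j+2)^2=O(m^2/D^2)$. The operator $J^2$ keeps the components with different $j$ orthogonal and multiplies their norms by at most $4(m+2)(j+2)$. Thus $\|J^2\Psi_0\|=O(s^2)$, and
\[
 \Psi=\Psi_0+\alpha J\Psi_0+\Psi',\qquad\|\Psi'\|=O(s^2\alpha^2).
\]
It follows that $\Lambda_m\Psi=\Psi_0+\Lambda_m\Psi'$ and $\Lambda_{m-1}\Psi=-\alpha\sqrt{m+1}\,b_e\Psi_0+\Lambda_{m-1}\Psi'$. The leading term of the mean in Eq.~\eqref{eq:het} is therefore
\[
 -\alpha\sqrt{m+1}\,\langle b_e\Psi_0,b_{e'}\Psi_0\rangle=-\frac{\alpha m\sqrt{m+1}}{D}\bra{e'}P_{\cV'}\ket e .
\]
The moment bounds on $u$ give $\|b_{e'}^\dagger b_e\Psi_0\|=O(m/D)$, so the remaining terms have modulus at most
\[
 \|\Psi'\|\bigl(\|b_{e'}\Psi\|+\alpha\sqrt{m+1}\,\|b_{e'}^\dagger b_e\Psi_0\|\bigr)=O\bigl(s^2\alpha^2\sqrt{m/D}\bigr).
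\]
Hence $\E\braket{e'|Y}=\alpha\bra{e'}P_{\cV'}\ket e+O(s\alpha^2)$, uniformly in $e'$. Finally, $ge\in\cS\cap\psi^\perp$, so alignment gives $\|P_{\cV'}e-e\|\le1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
We first show that $O((r+L)\sqrt D/\theta)$ queries suffice when an aligned subspace of dimension $D$ is known. Fix a small absolute constant $c_0>0$. Use~\ref{E:copy} to reach angle $\max\{\theta,c_0/\sqrt D\}$ with failure probability $\delta/4$. This stays within the query bound.

Given an estimate $\phi$ within angle $R\le c_0/\sqrt D$, apply Lemma~\ref{lem:probe} with $m=\lceil c_0\sqrt D/R\rceil\ge D$, so that $c_0\le sR\le2c_0$. For small $c_0$, the bias of $Y$ is at most $R/5$, and its covariance is $O(R^2)I$. By~\ref{E:mean}, $O(r+\log(1/\delta'))$ samples give a vector $y\in\cS\cap\phi^\perp$ with $\|y-\alpha e\|\le R/2$, except with probability $\delta'$. The exponential map $y\mapsto\cos\|y\|\,\phi+\sin\|y\|\,y/\|y\|$ of the unit sphere is $1$-Lipschitz and sends $\alpha e$ to $\psi$. It therefore gives a new estimate within angle $R/2$.

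Repeat this step until $R\le\theta$. In the stage followed by $i$ further stages, $R>2^i\theta$, and we take $\delta'=2^{-i-2}\delta$. The stages fail with total probability at most $\delta/2$, and their cost is $\sum_iO((r+L+i)2^{-i}\sqrt D/\theta)=O((r+L)\sqrt D/\theta)$.

The subspace $\ket0^\perp$ is always aligned, which gives the first bound. For the second, obtain $\hat U$ from~\ref{E:unitary} with failure probability $\delta/4$, and let $\cV$ be the projection of $\hat U^\dagger\cS$ onto $\ket0^\perp$. For a unit vector $e\in\cS\cap\psi^\perp$, the vector $U^\dagger e$ lies in $\ket0^\perp$ and within $1/10$ of $\hat U^\dagger\cS$, hence within $1/10$ of $\cV$. So $\cV$ is aligned and has dimension at most $r$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every concept class, in both learning settings,
\[
 q_N^*=O\left(\min\left\{\frac{(|\cX|+L)\sqrt N}\eta,\ N^2L+\frac{(|\cX|+L)\sqrt{|\cX|}}\eta\right\}\right).
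\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:estimate} to the span of all $\ket{x,y}$ with $\theta=\eta/2$, and convert the estimate to a hypothesis as described in~\cite{IYM26}. In the realizable case, give each $x$ the label with the larger amplitude modulus in $\hat\psi$. For a suitable phase, $\|\hat\psi-\psi_\cD\|\le\theta$, and each mislabeled $x$ contributes at least half of its probability to $\|\hat\psi-\psi_\cD\|^2$. The error is thus at most $2\theta^2\le\varepsilon$. In the agnostic case, the squared moduli of $\hat\psi$ form a distribution within total variation distance $\theta$ of $\cD$. A best concept for that distribution has excess error at most $2\theta=\varepsilon$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:sector}}\label{app:sector}

For $\pi=(a,\kappa)$, let $\cP_\pi\subseteq L^2(\U(\cS))$ be the space of polynomials in the entries of $g$ that have degree $a$ in the first column and type $\kappa$ in the others. A polynomial is determined by its values on unitaries, so~\ref{R:cauchy} gives
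\[
 \Gamma(a,\kappa):=\frac{\dim\cP_\pi}{(\dim\pi)^2}=\binom{a+k}{k}\prod_{i=1}^k\left(1+\frac{\kappa_i}{k+1-i}\right).
\]

\begin{lemma}\label{lem:nik}
For $p\in\cP_\pi$ and $g\in\U(\cS)$, we have $\int_K|p(g\tau)|^2d\tau\le\Gamma(a,\kappa)\|p\|^2$.
\end{lemma}

\begin{proof}
The space $\cP_\pi$ is invariant under left translations. We may therefore take $g=I$, and an orthonormal basis $(p_j)$ satisfies $\sum_j|p_j|^2=\dim\cP_\pi$ everywhere. Restriction to $K$ defines a map $R$ from $\cP_\pi$ into the matrix coefficients of $\pi$. These form an irreducible representation of $K\times K$ of dimension $(\dim\pi)^2$, and $R$ is equivariant. Thus $RR^\dagger$ is scalar. Its trace is $\sum_j\|Rp_j\|^2=\dim\cP_\pi$, so $\|R\|^2=\Gamma(a,\kappa)$.
\end{proof}

The next lemma provides the concentrated polynomial.

\begin{lemma}\label{lem:kernel}
Let $k+2\le\ell\le M$ and $64\ell M\theta^2\le k^2$, and put $\Gamma_0=\binom{M+k}k\binom{\ell+k}k$. There is a polynomial $z$ on $\cS$, homogeneous of degree $M$ in $\phi$ and of degree $\ell$ in $\bar\phi$, with $\int|z(\phi)|^2d\phi=1$ and
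\[
 |z(\psi)|^2\ge\Gamma_0\exp(-18\ell M\theta^2/k)\qquad\text{whenever }\angle(\psi,\psi_*)\le\theta .
\]
\end{lemma}

\begin{proof}
Polynomials of this bidegree form a unitarily invariant space of functions on the sphere, of dimension $\Gamma_0$. Let $z$ be its reproducing kernel at $\psi_*$, scaled to unit norm. Then $z(\psi_*)=\sqrt{\Gamma_0}$, and $z$ is $\U(k)$-invariant.

Put $\phi_0=\braket{\psi_*|\phi}$ and $x=1-|\phi_0|^2$. The invariant functions in the space are exactly $\phi_0^{M-\ell}p(x)$ with $\deg p\le\ell$. So $z=\sqrt{\Gamma_0}\,\phi_0^{M-\ell}p(x)$ with $p(0)=1$. The variable $x$ has density $kx^{k-1}$, and $z$ is orthogonal to every function in the space that vanishes at $\psi_*$. Hence $p$ is orthogonal to all polynomials of degree less than $\ell$ for the weight $x^k(1-x)^{M-\ell}$ on $[0,1]$. With $r=k+1$, it is the Jacobi polynomial ${}_2F_1(-\ell,M+r;r;x)$, and it satisfies
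\[
 x(1-x)p''+\bigl(r-(M-\ell+r+1)x\bigr)p'+\lambda p=0,\qquad\lambda=\ell(M+r)\le2\ell M .
\]
Until the first zero of $p$, the function $w=-p'/p$ obeys $w(0)=\lambda/r$ and
\[
 x(1-x)w'=x(1-x)w^2-\bigl(r-(M-\ell+r+1)x\bigr)w+\lambda .
\]
For $0\le x\le\theta^2$, the hypotheses give $x\le1/64$, $(M-\ell+r+1)x\le r/2$, and $16\lambda x<r^2$. If $w$ reached $4\lambda/r$ for the first time in this interval, the left side would be nonnegative there, while the right side would be at most $16\lambda^2x/r^2-\lambda<0$. So $w<4\lambda/r$ throughout, which also excludes a zero of $p$. Therefore $p(x)\ge e^{-4\lambda x/r}$, and
\[
 |z|^2/\Gamma_0=(1-x)^{M-\ell}p(x)^2\ge\exp(-2Mx-16\ell Mx/r)\ge\exp(-18\ell M\theta^2/k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sector}]
Fix $v\in\cH\otimes\cM$, and let $p_U(g)=\langle v,F_\pi(g,U)\rangle\in\cP_\pi$. Then $\E_U|p_U(g\tau)|^2=\langle v,\rho^\pi_{g\psi_*}v\rangle$ for all $\tau\in K$. Averaging Lemma~\ref{lem:nik} over $U$ proves (i), since $\Gamma(a,\kappa)\le\binom{q+k}k^2$ in every nonzero sector.

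For (ii), take $z$ from Lemma~\ref{lem:kernel}, and let $Z(g)=\det(g)^\ell z(g\psi_*)$. For unitary $g$, the product of $\det g$ with the conjugate of an entry in the first column is the cofactor of that entry. Thus $Z$ is a polynomial in $g$ of degree $M$ in the first column, and it transforms by $\det^\ell$ under $\U(k)$. It follows that $Zp_U\in\cP_{(a+M,\kappa+\ell)}$, where $\ell$ is added to all $k$ rows. Applying Lemma~\ref{lem:nik} and averaging over $U$ gives
\[
 |z(\psi)|^2\rho^\pi_\psi\preceq\Gamma(a+M,\kappa+\ell)\int\rho^\pi_\phi\,d\nu(\phi),\qquad d\nu=|z(\phi)|^2d\phi .
\]
Telescoping along each row, we find
\[
 \frac{\Gamma(a+M,\kappa+\ell)}{\Gamma_0}=\prod_{i=1}^k\left(1+\frac a{M+i}\right)\prod_{\square\in\kappa}\left(1+\frac1{\omega(\square)+\ell}\right)\le\exp\left(\frac{kq}M+\Phi_\ell(\kappa)\right).
\]
The lower bound on $|z(\psi)|^2$ completes the proof.
\end{proof}

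\section{Proof of Lemma~\ref{lem:weight}}\label{app:weight}

For $g\in\U(\cS)$, the map $U\mapsto f(gU)$ is again the final state of a $q$-query algorithm, so we may assume $\psi=\psi_*$. Put $n=N-1$. After a known change of output basis, $U=1\oplus W$ with $W$ Haar-random in $\U(n)$, and $\ket1,\dots,\ket k$ span $\cS\cap\psi_*^\perp$. Let $P$ project onto this span.

Let $\cP\subseteq L^2(\U(n))$ be the space of polynomials of degree at most $q$ in the entries of $W$. The group $\U(n)$ acts unitarily on it by $(\tau p)(W)=p(\tau^\top W)$, with generators
\[
 E_{ab}=\sum_{c=1}^nW_{ac}\frac{\partial}{\partial W_{bc}},\qquad a,b\in\{1,\dots,n\}.
\]
As functions of $W$, the states $\zeta_t$ and $\xi_t=U\zeta_t$ just before and after query $t$ are unit vectors of $\cP\otimes\cH\otimes\cM$. The known unitaries do not act on $\cP$. Characters are invariant under transposition, so the distribution of $\kappa$ in Lemma~\ref{lem:weight} is obtained by measuring the $\U(k)$-type of $\cP$ in the final state.

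On polynomials of degree less than $q$, a query is an isometry, and the product rule gives
\begin{equation}\label{eq:leibniz}
 (E_{ab}-\ketbra ba)\,U=UE_{ab}.
\end{equation}
Let $\U(k)$ act on $\cH$ by the conjugate representation on the range of $P$ and trivially elsewhere. Equation~\eqref{eq:leibniz} says that the type of $\cP$ before a query is the joint type of $\cP\otimes\cH$ after it. Define
\[
 A=\sum_{a,b=1}^nE_{ab}\otimes\ketbra ab\succeq0,\qquad A_P=PAP .
\]
On the range of $I-P$, the joint type equals the type of $\cP$. On $P\xi_t$, the type of $\cP$ exceeds the joint type by one box, and $A_P$ has eigenvalue $\omega(\square)$ by~\ref{R:pieri}. Summing over the queries, we obtain for every real function $\varphi$ that
\begin{equation}\label{eq:increment}
 \E_{\psi_*}\sum_{\square\in\kappa}\varphi(\omega(\square))=\sum_{t=1}^q\langle P\xi_t,\varphi(A_P)P\xi_t\rangle .
\end{equation}
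The choice $\varphi=1$ proves part (i). Part (ii) needs two inequalities. The first follows the algorithm query by query.

\begin{lemma}\label{lem:rls}
Let $s\ge k$ and $u_t=(A_P+s)^{-1}P\xi_t$. Then $\sum_t\|Au_t\|^2\le4q$.
\end{lemma}

\begin{proof}
Introduce a register $\cR=\C^k$ carrying the defining representation of $\U(k)$. Fix $b\in\{k+1,\dots,n\}$, and define
\[
 T=\sum_{j\le k}E_{bj}\otimes\ket j_\cR,\qquad
 B=k+s+\sum_{i,j\le k}E_{ij}\otimes\ketbra ji_\cR,\qquad
 \Omega=\sum_{j\le k}\ket j_\cH\ket j_\cR .
\]
The vector $\Omega$ is $\U(k)$-invariant. The map $T:\cP\to\cP\otimes\cR$ is equivariant, because $[E_{ii'},E_{bj}]=-\delta_{ij}E_{bi'}$ for $i,i',j\le k$. By~\ref{R:pieri}, $B$ has eigenvalue $\omega(\square)+s\ge1+s$ where the joint type of $\cP\otimes\cR$ exceeds the type of $\cP$ by the box $\square$. Since $\|\Omega\|^2=k$, the operator $B'=B-\Omega\Omega^\dagger$ is positive definite. Writing $\xi_{t,b}=\bra b_\cH\,\xi_t$, Eq.~\eqref{eq:leibniz} gives
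\begin{equation}\label{eq:update}
 UT\zeta_t=T\xi_t-\Omega\,\xi_{t,b},\qquad UB=B'U .
\end{equation}

Consider the potential $\Upsilon(\xi)=\langle T\xi,B^{-1}T\xi\rangle\ge0$. It is zero initially and is unchanged by the known unitaries. Put $v=B^{-1}T\xi_t$ and $y_t=\Omega^\dagger v$. By Eq.~\eqref{eq:update} and the inequality $\langle x,B'^{-1}x\rangle\ge2\operatorname{Re}\langle v,x\rangle-\langle v,B'v\rangle$,
\begin{align*}
 \Upsilon(\zeta_t)&=\langle UT\zeta_t,B'^{-1}UT\zeta_t\rangle\\
 &\ge2\operatorname{Re}\langle v,T\xi_t-\Omega\,\xi_{t,b}\rangle-\langle v,Bv\rangle+\|y_t\|^2
 =\Upsilon(\xi_t)-2\operatorname{Re}\langle y_t,\xi_{t,b}\rangle+\|y_t\|^2 .
\end{align*}
Summing over $t$ gives $\sum_t\|y_t\|^2\le2\sum_t\|y_t\|\|\xi_{t,b}\|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:perb}
 \sum_t\|y_t\|^2\le4\sum_t\|\xi_{t,b}\|^2 .
\end{equation}

It remains to identify $y_t=\Omega^\dagger B^{-1}TP\xi_t$. Take a component of $P\xi_t$ in which $\cP$ has type $\kappa$ and $\cP\otimes\cH$ has type $\kappa-\square$. After $T$ is applied, $\cP\otimes\cR$ has type $\kappa$, and $\cP\otimes\cR\otimes\cH$ has type $\kappa-\square$. Split this vector further by the type $\kappa-\square'$ of $\cP$. This preserves both joint types, and $B^{-1}$ multiplies each part by $1/(\omega(\square')+s)$. The contraction $\Omega^\dagger$ is equivariant and does not act on $\cP$, so it annihilates every part with $\square'\ne\square$. Hence
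\[
 y_t=\Omega^\dagger T(A_P+s)^{-1}P\xi_t=\bra b_\cH\,Au_t .
\]
Sum Eq.~\eqref{eq:perb} over $b>k$, and add the bound $\|PAu_t\|^2=\|A_Pu_t\|^2\le\|P\xi_t\|^2$ for each $t$. Since $\|\xi_t\|=1$, the total is at most $4q$.
\end{proof}

The second inequality uses only the degree bound. It rests on the fact that a diagram with at most $q$ boxes has few long columns.

\begin{lemma}\label{lem:static}
On $\cP\otimes\cH$, we have $A_P\preceq(k+2q/n)P+(2/n)PA^2P$.
\end{lemma}

\begin{proof}
It suffices to work on $Q_\mu\otimes\overline{\C^n}$, where $Q_\mu=Q_\mu^n$ is an irreducible component of $\cP$ under $\U(n)$. Here $\mu$ is a diagram with $|\mu|\le q$. Write $\mu=\mu'+\mu''$, where $\mu'$ consists of the columns longer than $n/2$. Then $\mu'_1\le2q/n$, and $\mu''$ has at most $n/2$ rows. By~\ref{R:weights}, we can embed $Q_\mu$ in $Q_{\mu'}\otimes Q_{\mu''}$. This writes $A=A'+A''$, where $A',A''\succeq0$ are the corresponding operators for the two factors.

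Every $\U(k)$-type $\kappa$ in $Q_{\mu'}$ has $\kappa_1\le\mu_1'$, so~\ref{R:pieri} gives $PA'P\preceq(k+2q/n)P$. It remains to show that the compression of $A''$ to $Q_\mu\otimes\overline{\C^n}=\bigoplus_iQ_{\mu-\mathbf e_i}$ is at most $2A^2/n$. By Schur's lemma, this compression is a scalar on each summand.

If $i\le n/2$, then $A=n+\mu_i-i\ge n/2$ on the summand, and the scalar is at most $A\le2A^2/n$.

Suppose that $i>n/2$. By~\ref{R:pieri}, the range of $A''$ is a sum of spaces $Q_{\mu'}\otimes Q_{\mu''-\mathbf e_j}$ with $j\le n/2$; the only other summand has $j=n$ and eigenvalue zero. By~\ref{R:weights}, the first $\lfloor n/2\rfloor$ entries of any weight in this range sum to at most $\mu_1+\dots+\mu_{\lfloor n/2\rfloor}-1$. So $\mu-\mathbf e_i$ is not such a weight. The summand $Q_{\mu-\mathbf e_i}$ is therefore orthogonal to the range, and the scalar is zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}(ii)]
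Let $s=4k(\ell/k)^{1/3}\ge4k$. Since $2q/n\le k$, Lemmas~\ref{lem:rls} and~\ref{lem:static} give $\sum_t\langle u_t,(A_P-2k)u_t\rangle\le8q/n$. By Eq.~\eqref{eq:increment}, this means
\[
 \E_{\psi_*}\sum_{\square\in\kappa}\frac{\omega(\square)-2k}{(\omega(\square)+s)^2}\le\frac{8q}n .
\]
Within each of the $k$ rows, the values of $\omega$ are distinct positive integers. Thus at most $2k^2$ terms are negative, and each of them is at least $-2k/s^2$. A box with $\omega\ge s$ contributes at least $1/(8\omega)$. Consequently,
\[
 \E_{\psi_*}\sum_{\square\in\kappa:\ \omega(\square)\ge s}\frac1{\omega(\square)}\le\frac{64q}n+\frac{32k^3}{s^2}.
\]
At most $ks$ boxes have $\omega<s$, and each contributes at most $1/\ell$ to $\Phi_\ell$. We conclude that
\[
 \E_{\psi_*}\Phi_\ell(\kappa)\le\frac{64q}n+\frac{32k^3}{s^2}+\frac{ks}\ell=\frac{64q}{N-1}+6k\left(\frac k\ell\right)^{2/3}.\qedhere
\]
\end{proof}

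\end{document}
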